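# The critical weight exponent for stability of the persistence weighted Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kusano, Fukumizu and Hiraoka proved that the persistence weighted Gaussian kernel is Lipschitz stable on the finite subsets of a compact set $M\subset\mathbb R^d$ when its weight exponent satisfies $p>d+1$. This paper replaces $d$ by an explicit exponent depending on the dimension of $M$ and the homological degree $q$, and replaces the Hausdorff distance by the Gromov–Hausdorff distance. The exponent is optimal in a wide range. For example, let $q\ge1$ and $k=\lfloor (d-q)/(q+1)\rfloor$. If $q+1$ does not divide $d+1$, the exact threshold over sets of upper box dimension at most $m\le k/q$ is $1+(q+1)km/(k+m)$. The proofs rest on a new count of nearly critical simplices and on a converse to the bound of the Lipschitz constant by total persistence.

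## 1 Introduction

Topological data analysis summarizes a point cloud by persistence diagrams, which record the holes that open and close as balls around the points grow. Statistical methods need these diagrams as vectors. The *persistence weighted Gaussian kernel* (PWGK) of Kusano, Fukumizu and Hiraoka [KFH16, KFH18] supplies such vectors, giving a generator $x$ the weight $\arctan(C\,\mathrm{pers}(x)^p)$.

The exponent $p$ has to be large enough to control the many short-lived generators. The main theorem of [KFH16] says that $p>d+1$ makes the vector Lipschitz in the Hausdorff distance for data in a compact set $M\subset\mathbb R^d$. For large $d$, such a weight is almost a hard cutoff. Since data often occupy a low-dimensional part of $\mathbb R^d$, we ask which exponent is really needed.

Our contributions are the following.

(i) We prove stability for $p>s+1$, with an explicit $s\le d$ that is smaller than $d$ whenever the upper box dimension of $M$ is. The estimate holds for the Gromov–Hausdorff distance (Theorem 3.1).

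(ii) We construct sets on which the PWGK itself is unstable for smaller exponents (Theorem 3.2).

(iii) The two bounds give exact thresholds in every positive degree (Corollary 3.3). In general, the threshold is neither one plus the ambient dimension nor one plus the intrinsic dimension.

Several earlier works are related. The proof in [KFH16] uses the bound on total persistence of [CEHM10]. Divol and Polonik [DP19] extended it to general weights and obtained Hölder continuity for $p>d$. Arnal, Cohen-Steiner and Divol [ACD24] reached the intrinsic dimension for well-spaced or random samples of generic manifolds. The closest work to ours is that of Schweinhart [Sc21], who treats arbitrary finite subsets of a set of upper box dimension $m$. His Corollary 20, combined with [KFH16], gives stability for
$$p>1+\min\{d,\ (q+1)m,\ \lceil d/2\rceil m\}.\tag{1}$$
This is the best earlier bound in this generality that we know. In degree zero, $p>m+1$ suffices by [KLS06]. Our examples adapt Lenz's configuration of orthogonal circles, which Edelsbrunner and Pach [EP24] used to maximize Betti numbers.

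Section 2 fixes notation, Section 3 states the results, and Section 4 compares them with earlier bounds. The proofs are in the Supplementary Material.

## 2 Background

### 2.1 Persistence diagram

For a nonempty finite set $X\subset\mathbb R^d$, let $D_q(X)$ be the reduced $q$-th persistence diagram, over a fixed field, of the unions of closed Euclidean balls $\bigcup_{a\in X}B(a;r)$. It is empty for $q\ge d$, and **we assume $1\le q\le d-1$ throughout**. A generator $x=(b,b')$ has persistence $\mathrm{pers}(x)=b'-b$, and we put $\mathrm{Pers}_\alpha(D)=\sum_{x\in D}\mathrm{pers}(x)^\alpha$. The distance from $y$ to $X$ is written $d_X(y)$.

By the nerve theorem, $D_q(X)$ is also the diagram of the Čech filtration, in which a simplex $\tau\subset X$ enters at the radius $r(\tau)$ of its smallest enclosing ball. The minimax theorem gives the standard formula
$$r(\tau)^2=\max_\lambda\min_{z\in\mathbb R^d}\sum_a\lambda_a|a-z|^2=\max_\lambda\frac12\sum_{a,a'}\lambda_a\lambda_{a'}|a-a'|^2,\tag{2}$$
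where $\lambda$ ranges over the probability vectors on $\tau$.

### 2.2 Stability with respect to $d_B$

We write $d_B$, $d_H$ and $d_{GH}$ for the bottleneck, Hausdorff and Gromov–Hausdorff distances. The last is half the least distortion of a correspondence, and $d_{GH}\le d_H$.

**Proposition 2.1** ([CEH07, CdSO14]). *If two tame filtrations satisfy $K_t\subset K'_{t+\eta}$ and $K'_t\subset K_{t+\eta}$ for all $t$, then their diagrams are at bottleneck distance at most $\eta$.*

### 2.3 Persistence weighted Gaussian kernel

Fix $C,\sigma>0$ and $p>1$. Let $k_G(x,x')=e^{-|x-x'|^2/2\sigma^2}$ on $\mathbb R^2$, with reproducing kernel Hilbert space $\mathcal H$. The distance induced by the PWGK is
$$d_{\rm PWG}(D,E)=\Big\|\sum_{x\in D}F(x)-\sum_{x\in E}F(x)\Big\|_{\mathcal H},\qquad F(x)=\arctan(C\,\mathrm{pers}(x)^p)\,k_G(\cdot,x).$$

## 3 The critical exponent

### 3.1 Dimension of the data

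Let $N(A,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $A$. For real numbers $0<m\le\kappa\le d$, let $\mathcal M_d(m,\kappa)$ be the class of compact sets $M\subset\mathbb R^d$ with the following property. For each $\varepsilon>0$ there is $K$ such that
$$N(M,\delta)\le K\delta^{-m-\varepsilon},\qquad N(M\cap B(y;r),\delta)\le K\delta^{-\varepsilon}(r/\delta)^\kappa\tag{3}$$
for all $y\in\mathbb R^d$ and $0<\delta\le r\le1$.

The first condition says that the upper box dimension is at most $m$. The second is automatic for $\kappa=d$, and it holds if the Assouad dimension is at most $\kappa$. Thus every compact set lies in $\mathcal M_d(d,d)$, while compact $m$-dimensional Lipschitz submanifolds and Ahlfors $m$-regular sets lie in $\mathcal M_d(m,m)$.

Define
$$k=\Big\lfloor\frac{d-q}{q+1}\Big\rfloor,\qquad \varphi(t)=\min\{(q+1)t,\ qt+k,\ d-1\},$$
$$s=\max\Big\{m,\ \max_{m\le t\le\kappa}\frac{m\,\varphi(t)}{m+t}\Big\}.\tag{4}$$
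Note that $s\le\max\{m,(d-1)/2\}\le d$.

### 3.2 Stability with respect to $d_{\rm PWG}$

**Theorem 3.1.** *Let $M\in\mathcal M_d(m,\kappa)$ and $p>s+1$. There is a constant $L=L(M,d,q;C,p,\sigma)$ such that all nonempty finite $X,Y\subset M$ satisfy*
$$d_{\rm PWG}(D_q(X),D_q(Y))\le L\,d_{GH}(X,Y)\le L\,d_H(X,Y).$$

The choice $m=\kappa=d$ gives the condition $p>d+1$ of [KFH16].

### 3.3 Optimality

Put $k_0=\lfloor d/(q+1)\rfloor-1$. Then $k_0=k$ unless $q+1$ divides $d+1$, in which case $k_0=k-1$. Let $t_0=\min\{\kappa,k_0\}$, and set
$$s_0=\frac{(q+1)t_0m}{t_0+m}\quad\text{if }t_0\ge m,\qquad s_0=m\quad\text{otherwise}.$$

**Theorem 3.2.** *For all $C,\sigma>0$ and $1<p<s_0+1$ there is $M\in\mathcal M_d(m,\kappa)$ such that*
$$\sup_{X\ne Y\subset M\text{ finite}}\frac{d_{\rm PWG}(D_q(X),D_q(Y))}{d_H(X,Y)}=\infty.$$

When $s=s_0$, we call $s+1$ the *critical exponent* of the class.

**Corollary 3.3.** *The critical exponent of $\mathcal M_d(m,\kappa)$ in degree $q$ is*

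1. $1+\dfrac{(q+1)km}{k+m}$, *if $qm\le k\le\kappa$ and $q+1$ does not divide $d+1$;*
2. $1+\dfrac{(q+1)\kappa m}{\kappa+m}$, *if $d\ge(q+1)(\lceil\kappa\rceil+1)$;*
3. $1+m$, *if $m\ge(d-1)/2$, or if $q=1$ and $m\ge\min\{k,\kappa\}$.*

*Proof.* For $t\le k$ we have $\varphi(t)=(q+1)t$, so $\varphi(t)/(m+t)$ is increasing there. This gives case 2, where $\kappa\le k_0\le k$. For $t\ge k$ the ratio is at most $(qt+k)/(m+t)$, which is nonincreasing when $qm\le k$. This gives case 1. In case 3 we have $\varphi(t)\le m+t$ on $[m,\kappa]$, so $s=s_0=m$. ∎

Taking $\kappa=d$ in case 1 gives the exact answer under a hypothesis on box dimension alone. For fixed $q,m,\kappa$, case 2 covers all large $d$. For $q=1$ and even $d$, the three cases cover all $m$ and $\kappa$.

## 4 Comparison to earlier bounds

Let $d\ge3$ and $m<d$. By (4), $s+1$ is strictly smaller than the right side of (1) if $m\ge1$ or $q<\lceil d/2\rceil$. The table shows three instances.

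| $d$ | $q$ | $m$ | $\kappa$ | [KFH16] | bound (1) | critical exponent |
|---|---|---|---|---|---|---|
| 6 | 1 | 1 | 6 | 7 | 3 | 7/3 |
| 15 | 2 | 2 | 15 | 16 | 7 | 5 |
| 100 | 2 | 2 | 2 | 101 | 7 | 4 |

The proofs also bear on two earlier questions. Schweinhart [Sc21, Section 3.1] asked whether, in Euclidean space, the least exponent for uniformly bounded total persistence is always at most the upper box dimension. Propositions C.1 and F.1 show that its supremum over $\mathcal M_d(m,\kappa)$ lies in $[s_0,s]$. So it can be larger, and Corollary 3.3 says by how much.

In $\mathbb R^{2q+2}$, the $n$-point sets of [EP24] have on the order of $n^{q+1}$ holes of degree $q$, with persistence of order $n^{-2}$. Edelsbrunner, Kahle and Kanazawa [EKK24, Section 5] asked whether so many holes can be made more persistent. Remark B.2 shows that in this degree one can gain at most a factor $n^{o(1)}$.

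## 5 Conclusion

The weight needed for Lipschitz stability depends jointly on the dimension of the data, the homological degree and the ambient dimension. We have determined it in the cases of Corollary 3.3. Outside these cases a gap between $s_0$ and $s$ may remain, and for $m<1$ and $q\ge\lceil d/2\rceil$ the bound (1) can be better than ours. We do not decide the borderline case $p=s+1$.

# Supplementary Material

Section A assigns a nearly critical simplex to each sufficiently persistent generator, and Section B counts such simplices. Sections C and D prove Theorem 3.1, and Sections E and F prove Theorem 3.2. Implied constants in Sections A and B depend only on $d$ and, where it appears, on $\varepsilon$. Later they may also depend on $M$ and the fixed parameters.

## A Topological tools

A *$\delta$-critical simplex* of $X$ is a tuple $S=(a_0,\dots,a_q;\lambda;y)$ such that

- each $a_l\in X$ is a nearest point of $X$ to $y\in\mathbb R^d$;
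- $\lambda$ is a probability vector, and $\bar a=\sum_l\lambda_la_l$ satisfies $|\bar a-y|\le\delta$.

We call $y$ its *center* and $d_X(y)$ its *radius*. The vertices may be affinely dependent.

**Lemma A.1.** *To each generator $(b,b')\in D_q(X)$ with $b'^2-b^2\ge\delta^2$ one can assign a $\delta$-critical simplex with radius in $[b-\delta,b+\delta]$, so that every ball of radius $\delta$ contains $O(1)$ of the centers, counted with multiplicity.*

The proof uses a decomposition into intervals modeled on that of Bauer and Edelsbrunner [BE17].

*Proof.* Let $Z$ consist of the points of $(\delta/\sqrt d)\mathbb Z^d$ within distance $\delta$ of $\operatorname{conv}X$. Every point of $\operatorname{conv}X$ is within $\delta/2$ of $Z$. For $\xi\in\mathbb R^X$ and $\zeta\in\mathbb R^Z$, put
$$A_{az}=|a-z|^2+\xi_a+\zeta_z,\qquad v(\tau)=\max_\lambda\min_\mu\lambda^TA\mu,$$
where $\lambda$ and $\mu$ are probability vectors on $\tau\subset X$ and on $Z$. The function $v$ is monotone, so it defines a filtration $K_t=\{\tau:v(\tau)\le t\}$.

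For $\xi=\zeta=0$, formula (2) gives $r(\tau)^2\le v(\tau)\le r(\tau)^2+\delta^2/4$. Hence $|v(\tau)-r(\tau)^2|<\delta^2/2$ for small $\xi,\zeta$. By Proposition 2.1, the given generators are matched to distinct generators of $(K_t)$, each born within $\delta^2/2$ of the corresponding $b^2$.

The value $v(\tau)$ is convex in $\xi$, with every optimal $\lambda$ as a subgradient. It is concave in $\zeta$, with every optimal $\mu$ as a supergradient. So for almost all $(\xi,\zeta)$, each $\tau$ has a unique optimal pair $(\lambda,\mu)$. Take such $(\xi,\zeta)$.

An optimal pair of value $v$ is optimal exactly for the simplices in the interval
$$\operatorname{supp}\lambda\subset\tau\subset\{a:(A\mu)_a\le v\}.$$
These intervals partition the simplices. If $\tau\subset\tau'$ have equal values, then the optimal $\lambda$ of $\tau$ and the optimal $\mu$ of $\tau'$ are optimal for both, so $\tau$ and $\tau'$ lie in one interval. The chain complex of $(K_t,K_{<t})$ therefore splits over the intervals of value $t$. An interval with more than one element is acyclic. At most $\dim H_q(K_t,K_{<t})$ generators of degree $q$ are born at $t$. Thus we can assign to the given generators distinct $q$-simplices $\tau$, each forming a one-element interval, with $|v(\tau)-b^2|\le\delta^2/2$.

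For such a simplex, $\tau=\operatorname{supp}\lambda$ is the set of minimizers of $a\mapsto(A\mu)_a$. The set $\omega=\operatorname{supp}\mu$ consists of minimizers of $z\mapsto(\lambda^TA)_z$, and both minima equal $v(\tau)$. Moreover, $\omega$ determines $\tau$. Indeed, if $\omega=\omega'$, then
$$v(\tau)=\lambda^TA\mu'\ge v(\tau'),$$
and symmetrically. Equality forces $\tau\subset\tau'\subset\tau$.

Now let $(\xi,\zeta)\to0$ along a sequence on which the assigned $\tau,\omega$ are constant and $\lambda,\mu$ converge. In the limit, the points of $\omega$ are nearest points of $Z$ to $\bar a=\sum\lambda_aa$, so they lie within $\delta/2$ of $\bar a$. Put $y=\sum\mu_zz$. Then $|y-\bar a|\le\delta/2$ and
$$(A\mu)_a=|a-y|^2+V,\qquad V=\sum_z\mu_z|z-y|^2\le\delta^2/4.$$
Hence the vertices of $\tau$ are nearest points of $X$ to $y$. Also $|d_X(y)^2-b^2|\le\delta^2$, so $|d_X(y)-b|\le\delta$. Finally, the sets $\omega\subset Z\cap B(y;\delta)$ are distinct, which bounds the number of centers in a ball of radius $\delta$. ∎

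## B Counting critical simplices

In this section we rescale so that $\delta=1$.

**Proposition B.1.** *Let $T\ge1$, and let $\mathcal G$ be a family of $1$-critical simplices of $X$ with radii at most $T$. Suppose that the centers lie in a ball of radius $T$, with $O(1)$ of them in each unit ball. Suppose also that the vertices lie in $n$ disjoint sets, called cells, of diameter at most $1$. Then*

(a) $|\mathcal G|\lesssim n^{q+1}$;

(b) $|\mathcal G|\lesssim T^{d-1}$, *if all radii are at least $T/10$*;

(c) $|\mathcal G|\lesssim n^qT^{k+\varepsilon}$ *for every $\varepsilon>0$.*

Part (c) is the main estimate. The idea is that changing one vertex moves the center almost orthogonally to the simplex, and that different vertices move it in almost orthogonal directions. The $q+1$ vertices share $d-q$ dimensions, so one of them has at most $k$.

### B.1 Two simplices

Keeping a fixed fraction of $\mathcal G$, we may assume that the centers are $1$-separated. For distinct $S,S'\in\mathcal G$, put $u=y'-y$ and
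$$\psi_{S,S'}(z)=\tfrac12\big(|z-y|^2-d_X(y)^2\big)-\tfrac12\big(|z-y'|^2-d_X(y')^2\big).$$
The function $\psi=\psi_{S,S'}$ is affine with gradient $u$. It is nonpositive at the vertices of $S$ and nonnegative at those of $S'$. Since $\psi(\bar a')-\psi(\bar a)$ differs from $|u|^2$ by at most $2|u|$,
$$|u|^2-2|u|\le\sum_l\lambda_l|\psi(a_l)|+\sum_l\lambda'_l|\psi(a'_l)|\le3|u|^2.\tag{5}$$
The signs also give
$$|\psi(a_l)|,\ |\psi(a'_l)|\le|u|\quad\text{if $a_l$ and $a'_l$ lie in the same cell.}\tag{6}$$

Suppose that $a_l,a'_l$ share a cell for all $l$ in a set $I$, and that $y,y'$ are within $K$ of the convex hulls of $\{a_l\}_{l\in I}$ and $\{a'_l\}_{l\in I}$ respectively. Then (6) gives $|u|^2=\psi(y')-\psi(y)\le(2K+2)|u|$, so
$$|u|\le2K+2.\tag{7}$$

*Proof of (a).* By (7) with $K=1$, each choice of $q+1$ cells accounts for $O(1)$ simplices. ∎

*Proof of (b).* Relabel so that $\lambda_0\ge1/(q+1)$, and put $\nu=(a_0-y)/|a_0-y|$. By (5), both $|\psi(a_0)|$ and $|\psi(y)|$ are $O(|u|^2)$. Hence $|\langle\nu,u\rangle|\lesssim|u|^2/T$.

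Split $\mathcal G$ into $O(1)$ classes, in each of which the centers are within $cT$ of one another and $\nu$ is within $1/4$ of a fixed unit vector $\nu_0$. For small $c=c(d)$ we get $|\langle\nu_0,u\rangle|\le|u|/2$ within a class. The projections of its centers to $\nu_0^\perp$ are then $1/2$-separated, so there are $O(T^{d-1})$ of them. ∎

### B.2 Proof of (c)

Fix an integer $J\ge2$, to be chosen in terms of $d$ and $\varepsilon$, and put $R=T^{1/J}$ and $\eta=1/(4d)$. We may assume $R\ge100d^2$, since otherwise $|\mathcal G|=O(1)$. At the cost of a factor $O(R^d)$, we may assume that the centers are $R$-separated.

**Step 1: removing degenerate simplices.** By (7) with $K=R+1$, only $O(n^q)$ simplices have $\bar a$ within $R$ of the convex hull of $q$ of their vertices. Discard them. If nothing remains, we are done.

By Carathéodory's theorem, each remaining simplex has affinely independent vertices. Let $h_l$ be its altitude from $a_l$. The distance from $\bar a$ to the affine hull of the opposite facet is $\lambda_lh_l$, and $R<\lambda_lh_l\le2T$. At the cost of a factor $O((\log T)^{q+1})=O(R)$, we may assume that there are numbers $W_l\ge R$ with
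$$W_l\le\lambda_lh_l\le2W_l\qquad(0\le l\le q)$$
throughout the family.

Write $S\sim_iS'$ if $a_l$ and $a'_l$ share a cell for every $l\ne i$. This equivalence relation has at most $n^q$ classes.

**Step 2: two inequalities.** Let $S\sim_iS'$ be distinct, let $u=y'-y$, and let $P$ be the orthogonal projection onto the direction space of $S$. We claim that
$$\frac{|Pu|}{|u|}\le\frac qR+\frac{3|u|}{W_i},\qquad |u|\le12W_i.\tag{8}$$

Put $\psi=\psi_{S,S'}$. We have $Pu=\sum_l\psi(a_l)g_l$, where $g_l$ is the gradient of the $l$-th barycentric coordinate of $S$ and $|g_l|=1/h_l\le1/R$. By (6),
$$\big|\,|Pu|-|\psi(a_i)|/h_i\,\big|\le q|u|/R.$$
Together with $\lambda_i|\psi(a_i)|\le3|u|^2$ from (5), this gives the first bound. It also gives $|\psi(a_i)|\le2h_i|u|$, and likewise $|\psi(a'_i)|\le2h'_i|u|$. The left inequality of (5) now yields $|u|^2-2|u|\le2|u|+8W_i|u|$, which gives the second bound.

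Next let $i\ne j$ and $S'\sim_iS\sim_jS''$, with $S',S''\neq S$. Put $u=y'-y$ and $v=y''-y$. We claim that
$$\langle u,v\rangle\le3|u|^2+4|v|\qquad\text{if }\lambda'_j\ge\lambda_j.\tag{9}$$

Put $\psi=\psi_{S,S'}$ and $\phi=\psi_{S,S''}$. Since $\psi-\phi=\psi_{S'',S'}$ is nonnegative at $a'_i$, inequality (5) gives $\lambda'_i\phi(a'_i)\le3|u|^2$. For $l\ne i$ we have $\phi(a'_l)\le\phi(a_l)+|v|$ and $\phi(a_l)\le0$. Therefore
$$\phi(\bar a')\le3|u|^2+|v|+\lambda'_j\phi(a_j).$$
By (6) for the pair $S,S''$, we have $\phi(\bar a)\ge\lambda_j\phi(a_j)-|v|$. Now (9) follows, because $(\lambda'_j-\lambda_j)\phi(a_j)\le0$ and $\langle u,v\rangle\le\phi(\bar a')-\phi(\bar a)+2|v|$.

**Step 3: selecting a subfamily.** Fix a finite $\eta$-net $\Omega$ of the unit sphere. A *pattern* is a triple $\pi=(i,e,t)$ with index $0\le i\le q$, direction $e\in\Omega$ and level $t\in\{1,\dots,J-1\}$. Write $S\to_\pi S'$ if $S\sim_iS'$ and $u=y'-y$ satisfies
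$$R^t\le|u|\le2R^{t+1},\qquad \big|u/|u|-e\big|\le\eta.$$
A *$\pi$-path* is a triple $S^-\to_\pi S\to_\pi S^+$, and $S$ is its *middle*.

Go through all patterns in order of nonincreasing level. If at least half of the current family are middles of $\pi$-paths in the current family, *accept* $\pi$ and keep only those middles. Otherwise *reject* $\pi$ and delete those middles. There are $O(1)$ patterns, so the final family $\mathcal G^*$ retains a fixed positive fraction of the simplices. It contains no path of a rejected pattern.

We claim that accepted patterns $\pi=(i,e,t)$ and $\pi'=(j,e',t')$ satisfy
$$|\langle e,e'\rangle|\le3\eta\qquad\text{if }i\ne j\text{ and }t'\ge t+2.\tag{10}$$

When $\pi$ was treated, the family contained two simplices joined by a $\pi$-arrow. Name them $S,S'$ so that $\lambda_j\le\lambda'_j$. Then $u/|u|$ is within $\eta$ of $e$ or of $-e$. Since $\pi'$ was accepted earlier, $S$ is the middle of a $\pi'$-path. Apply (9) with each end of that path as $S''$. The two vectors $v/|v|$ are within $\eta$ of $e'$ and of $-e'$, and both satisfy
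$$\Big\langle\frac u{|u|},\frac v{|v|}\Big\rangle\le\frac{3|u|}{|v|}+\frac4{|u|}\le\frac{10}R\le\eta.$$
Thus $|\langle u/|u|,e'\rangle|\le2\eta$, which proves (10).

**Step 4: counting directions.** Call $(i,e,t)$ *regular* if $R^{t+2}\le W_i$. Fix $S^*\in\mathcal G^*$, with projection $P^*$. It has an outgoing arrow of every accepted pattern. So (8) gives
$$|P^*e|\le\eta+(q+6)/R\le2\eta$$
for every accepted regular pattern.

Choose a maximal set $\mathcal A$ of accepted regular patterns whose levels differ pairwise by at least $2$ and whose directions satisfy $|\langle e,e'\rangle|\le3\eta$ pairwise. Add to these directions an orthonormal basis of the range of $P^*$. We obtain $|\mathcal A|+q$ unit vectors whose pairwise inner products are at most $3/(4d)$ in absolute value. Any $d+1$ of them would have a strictly diagonally dominant Gram matrix, which is impossible in $\mathbb R^d$. Hence $|\mathcal A|\le d-q$, and some index $i$ occurs at most $k$ times in $\mathcal A$.

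Split each $\sim_i$-class of $\mathcal G^*$ according to the integer parts of $\langle y,e\rangle$, where $e$ runs over the directions of index $i$ in $\mathcal A$. This gives $O(n^qT^k)$ *pieces* in total.

**Step 5: each piece is small.** Fix a piece. Let $N_t$ be the largest size of an $R^t$-separated set of its centers inside a ball of radius $R^{t+1}$. The centers in such a ball are covered by $N_t$ open balls of radius $R^t$ around centers. Iterating from $t=J-1$ down to $t=1$ shows that the piece has at most $\prod_tN_t$ elements. We always have $N_t\le(3R)^d$.

Call $t$ *exceptional* if it is within $1$ of a level in $\mathcal A$, or if $W_i/R^2<R^t\le12W_i$. There are at most $3d+3$ exceptional levels. Let $t$ be any other level. If $R^t>12W_i$, then $N_t=1$ by (8).

Otherwise all patterns $(i,e,t)$ are regular. Suppose that the piece contains a path of one of them. That pattern was accepted. By (10), its direction has inner product at most $3\eta$ in absolute value with each direction in $\mathcal A$ of index different from $i$. For the directions of index $i$, the definition of the pieces gives the bound $\eta+1/R\le2\eta$. The pattern could thus be added to $\mathcal A$, which contradicts maximality.

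So the piece contains no such path, and a labeling argument in the style of Erdős and Füredi [EF83] applies. In a set attaining $N_t$, label each simplex by the set of those $e$ for which it has an outgoing $(i,e,t)$-arrow within that set. Any two members satisfy $S\to_{(i,e,t)}S'$ for some $e$. This $e$ belongs to the label of $S$ and not to that of $S'$. The labels are therefore distinct, and $N_t\le2^{|\Omega|}$.

Each piece thus has $O(R^{d(3d+3)})$ elements. Restoring the factors lost above, we obtain
$$|\mathcal G|\lesssim n^qT^kR^{3d^2+4d+1}.$$
It remains to choose $J\ge(3d^2+4d+1)/\varepsilon$. ∎

**Remark B.2.** Let $|X|=n$ and $0<\theta\le1$. Apply Lemma A.1 with $\delta=\sqrt\theta$ to the classes alive from radius $1$ to radius $1+\theta$, and apply (c) to the centers in each unit cube. Each point of $X$ is involved in $O(1)$ cubes, so there are $O(n^q\theta^{-k/2-\varepsilon})$ such classes. For $d=2q+2$ we have $k=1$, and $\Omega(n^{q+1})$ classes force $\theta\le n^{-2+o(1)}$.

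## C Total persistence

**Proposition C.1.** *If $M\in\mathcal M_d(m,\kappa)$ and $\alpha>s$, then $\mathrm{Pers}_\alpha(D_q(X))$ is bounded uniformly over the finite sets $X\subset M$.*

*Proof.* Rescale so that $\operatorname{diam}M\le1/2$. Fix $0<\theta\le1/2$ and $\varepsilon>0$. Sort the generators of persistence at least $\theta$ into $O(\log(1/\theta))$ groups by the condition
$$r\le b+\theta<4r,\qquad r=T^2\theta\le1,\quad T\in\{1,2,4,\dots\}.$$
Fix a group and put $\delta=T\theta=r/T$. Its generators satisfy $b'^2-b^2\ge\theta(b+\theta)\ge\delta^2$. Lemma A.1 assigns to them $\delta$-critical simplices with radii in $[r-2\delta,5r]$.

Cut $M$ into cells by a grid of cubes of diameter $\delta$. Take a second grid of cubes $Q$ of diameter $r$, and keep those that contain a center. There are $O(N(M,r))$ of them. Let $n_Q$ be the larger of $T^m$ and the number of cells within $5r$ of $Q$. By (3),
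$$\sum_Qn_Q\lesssim\theta^{-\varepsilon}\delta^{-m},\qquad T^m\le n_Q\lesssim\theta^{-\varepsilon}T^\kappa.$$

Put $\Phi(n)=\min\{n^{q+1},n^qT^k,T^{d-1}\}$. Then $Q$ contains $O(T^\varepsilon\Phi(n_Q))$ centers. For $T\ge4$ this is Proposition B.1 with $5T$ in place of $T$. For $T<4$ there are only $O(1)$ centers in $Q$.

For $n=T^t$ with $m\le t\le\kappa$, definition (4) gives $\Phi(n)=T^{\varphi(t)}\le n^{s/m}T^s$. Also $\Phi(Kn)\le K^{q+1}\Phi(n)$ for $K\ge1$. Since $s/m\ge1$, the size of the group is at most a constant times
$$\theta^{-O(\varepsilon)}\,T^s\Big(\sum_Qn_Q\Big)^{s/m}\lesssim\theta^{-O(\varepsilon)}(T/\delta)^s=\theta^{-s-O(\varepsilon)}.$$
So for every $s'>s$, there are $O(\theta^{-s'})$ generators of persistence at least $\theta$. Take $s'<\alpha$ and sum over dyadic $\theta$. ∎

## D Proof of Theorem 3.1

The next lemma is a Euclidean counterpart of the results of [CdSO14] on intrinsic complexes. Sheehy [Sh14] compared enclosing radii in a similar way under multiplicative distortion.

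**Lemma D.1.** $d_B(D_q(X),D_q(Y))\le\sqrt2\,d_{GH}(X,Y)$.

*Proof.* Take a correspondence $\mathcal R\subset X\times Y$ of distortion $2d_{GH}(X,Y)$. Filter the full simplex on $\mathcal R$ in two ways, by the enclosing radii of the projections to $X$ and to $Y$. These filtrations are nerves of balls with repetitions, so their diagrams are $D_q(X)$ and $D_q(Y)$. By (2) and Minkowski's inequality, the two filtration functions differ by at most $\sqrt2\,d_{GH}(X,Y)$. Apply Proposition 2.1. ∎

*Proof of Theorem 3.1.* The remaining step follows [KFH16]. We have $\|k_G(\cdot,x)\|_{\mathcal H}=1$ and $\|k_G(\cdot,x)-k_G(\cdot,x')\|_{\mathcal H}\le|x-x'|/\sigma$. Since $\arctan$ is $1$-Lipschitz,
$$\|F(x)-F(x')\|_{\mathcal H}\le C\Big(\frac{\sqrt2}\sigma\mathrm{pers}(x)^p+2p\,\mathrm{pers}(x)^{p-1}+2p\,\mathrm{pers}(x')^{p-1}\Big)\|x-x'\|_\infty.$$
This includes points of the diagonal, where $F=0$. Summing over an optimal matching of $D=D_q(X)$ and $E=D_q(Y)$ gives
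$$d_{\rm PWG}(D,E)\le C\Big(\frac{\sqrt2}\sigma\mathrm{Pers}_p(D)+2p\,\mathrm{Pers}_{p-1}(D)+2p\,\mathrm{Pers}_{p-1}(E)\Big)d_B(D,E).$$
As $p-1>s$, Proposition C.1 and Lemma D.1 finish the proof. ∎

## E From total persistence to instability

Large total persistence does not by itself give a large Lipschitz constant, because the changes of different generators might cancel. We avoid this by replacing each point with a small cluster that lets us move all births while fixing all deaths, to first order.

Call a finite set $X$ *generic* if the following hold for all subsets $\beta\ne\beta'$ with between $2$ and $d+1$ points.

1. The set $\beta$ is affinely independent, and its smallest circumsphere passes through no other point of $X$.
2. The circumradii of $\beta$ and $\beta'$ differ. If $a\in\beta\cap\beta'$, then $a$ and the two circumcenters are not collinear.

Generic sets are dense, since each condition fails only inside a proper algebraic subset. For condition 2, we may assume that $\beta'\setminus\beta$ is nonempty and move one of its points. This fixes $\beta$, while it can change both the circumradius of $\beta'$ and the line from $a$ to its circumcenter.

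**Lemma E.1.** *There is $c=c(C,p,\sigma)>0$ with the following property. Let $X\subset B(0;1)$ be generic, with $D_q(X)$ nonempty. For all small $\rho>0$ there are finite sets $X_\rho\ne Y_\rho$ in the $2\rho$-neighborhood of $X$, with cardinalities independent of $\rho$, such that*
$$d_{\rm PWG}(D_q(X_\rho),D_q(Y_\rho))\ge c\,\mathrm{Pers}_{p-1}(D_q(X))\,d_H(X_\rho,Y_\rho).$$

*Proof.* For $\tau\subset X$ with $|\tau|\ge2$, let $y_\tau$ be the center of its smallest enclosing ball, and let $\beta_\tau$ be the set of points of $\tau$ on the boundary. Then $y_\tau\in\operatorname{conv}\beta_\tau$. By genericity, the simplices with a given positive radius form a single interval, from $\beta_\tau$ to the set of all points of $X$ in the ball. Its relative homology has total dimension at most one. So no number is both a birth and a death in $D_q(X)$. Let $\chi$ be the indicator function of the set of births.

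For $a\in X$, let $U_a$ be the finite set of unit vectors $\nu=(y_\tau-a)/r(\tau)$ with $a\in\beta_\tau$. By genericity, $a$ and $\nu$ determine $r(\tau)$, which we denote by $r_{a,\nu}$. Fix $0<\eta\le1$ so small that $(1+\eta)\langle\nu,\nu'\rangle\le1$ for all $a$ and all distinct $\nu,\nu'\in U_a$. For $\gamma\in\{0,\eta\}$, put
$$P_a^\gamma=\{a+\rho(1+\gamma\chi(r_{a,\nu}))\nu:\nu\in U_a\},\qquad K_a^\gamma=\operatorname{conv}P_a^\gamma.$$
Let $P^\gamma$ and $K^\gamma$ be the unions over $a$, and set $X_\rho=P^0$ and $Y_\rho=P^\eta$. Then $d_H(X_\rho,Y_\rho)\le\eta\rho$.

We first compute the diagram of the neighborhoods of $K^\gamma$. For small $\rho$ and $|\tau|\ge2$,
$$\min_y\max_{a\in\tau}d_{K_a^\gamma}(y)=r(\tau)-\rho\big(1+\gamma\chi(r(\tau))\big).\tag{11}$$
For the upper bound, take $y=y_\tau$. For the lower bound, write $y_\tau=\sum_{a\in\beta_\tau}\lambda_aa$ as a convex combination and put $\nu_a=(y_\tau-a)/r(\tau)$. The choice of $\eta$ gives
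$$d_{K_a^\gamma}(y)\ge\langle y-a,\nu_a\rangle-\rho\big(1+\gamma\chi(r(\tau))\big).$$
Averaging with the weights $\lambda_a$ proves (11), since $\sum\lambda_a\nu_a=0$.

Neighborhoods of the sets $K_a^\gamma$ are convex. By (11), for small $\rho$ their nerve is an increasing reparametrization of the Čech filtration of $X$. Its degree-$q$ diagram therefore consists of the points
$$(b-\rho-\gamma\rho,\ b'-\rho),\qquad(b,b')\in D_q(X).\tag{12}$$

Next we pass to $P^\gamma$. If $\bar z=\sum\mu_zz$ is a convex combination of points of $P_a^\gamma$, then
$$\sum_z\mu_z|y-z|^2=|y-\bar z|^2+\sum_z\mu_z|z-\bar z|^2\le|y-\bar z|^2+4\rho^2.$$
Thus $d_{K^\gamma}^2\le d_{P^\gamma}^2\le d_{K^\gamma}^2+4\rho^2$. Apply Proposition 2.1 to squared radii, and note that all births $b$ are positive because $q\ge1$. It follows that $D_q(P^\gamma)$ consists of the points (12), moved by $O(\rho^2)$, and of boundedly many generators of persistence $O(\rho)$. Here the constants may depend on $X$.

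Finally, put
$$f(b,b')=\langle F(b,b'),k_G(\cdot,0)\rangle_{\mathcal H}=\arctan(C(b'-b)^p)\,e^{-(b^2+b'^2)/2\sigma^2}.$$
On $0\le b\le b'\le1$ we have $-\partial_bf\ge2c(b'-b)^{p-1}$, with $2c=Cp\,e^{-1/\sigma^2}/(1+C^2)$. Testing against the unit vector $k_G(\cdot,0)$ gives
$$d_{\rm PWG}(D_q(X_\rho),D_q(Y_\rho))\ge2c\,\eta\rho\,\mathrm{Pers}_{p-1}(D_q(X))-O(\rho^2+\rho^p).$$
Since $p>1$, the lemma follows for small $\rho$. ∎

**Proposition E.2.** *Suppose that $\mathrm{Pers}_{p-1}(D_q(X))$ is unbounded over the finite subsets of some $M\in\mathcal M_d(m,\kappa)$. Then the supremum in Theorem 3.2 is infinite for some $M'\in\mathcal M_d(m,\kappa)$.*

*Proof.* Rescale so that $M\subset B(0;1/2)$, and choose $X_j\subset M$ with $\mathrm{Pers}_{p-1}(D_q(X_j))>j$ for $j\ge1$. Put $\delta_j=e^{-j-|X_j|}$. Move the points of $X_j$ by less than $\delta_j$ to make the set generic. By Proposition 2.1, a small enough move preserves the strict inequality.

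Apply Lemma E.1 to this generic set, and let $Z_j$ be the union of the two resulting sets. Choose the parameter $\rho_j\le\delta_j$ so small that $|Z_j|\le\log(1/\rho_j)$. The set $Z_j$ lies within $3\delta_j$ of $M$, so $M'=M\cup\bigcup_jZ_j$ is compact. The supremum for $M'$ is at least $cj$ for every $j$.

It remains to check (3). Given $\delta$, the sets $Z_j$ with $\delta_j\le\delta$ lie within $3\delta$ of $M$, which changes only the constant in (3). There are at most $\log(1/\delta)$ other indices. For these, $N(Z_j,\delta)\lesssim|X_j|\le\log(1/\delta)$ if $\rho_j\le\delta$, and $|Z_j|\le\log(1/\delta)$ otherwise. They add $O(\log^2(1/\delta))$ to the covering numbers, and this is absorbed by $\delta^{-\varepsilon}$. ∎

## F Synthesized data and proof of Theorem 3.2

**Proposition F.1.** *For $0<\alpha<s_0$ there is $M\in\mathcal M_d(m,\kappa)$ over whose finite subsets $\mathrm{Pers}_\alpha(D_q(X))$ is unbounded.*

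*Proof.* Let $g\ge1$ be an integer, let $0<t\le g$, and let $T=2^j$. Put
$$I=\{i\ge1:\lfloor it/g\rfloor>\lfloor(i-1)t/g\rfloor\},\qquad \Gamma=\Big\{\sum_{i\in I,\ i\le j}2^{-i}\omega_i:\omega_i\in\{0,1\}^g\Big\}.$$
This subset of $[0,1]^g$ is $1/T$-separated and has $n\asymp T^t$ points. Counting binary digits gives
$$N(\Gamma\cap B(y;r),\delta)\lesssim(r/\delta)^t\qquad(0<\delta\le r).\tag{13}$$
From $\Gamma$ we build a set $B_j\subset\mathbb R^d$ inside a fixed ball. It will have $O(T^t)$ points and will also satisfy (13).

*Case $t_0\ge m$.* Take $g=k_0$ and $t=t_0$. Send $\Gamma$ into the unit sphere of $\mathbb R^{g+1}$ by a fixed bi-Lipschitz embedding of the cube. Let $B_j$ consist of $q+1$ copies of the image in mutually orthogonal subspaces. This is possible because $(q+1)(g+1)\le d$.

Call a $q$-simplex *transversal* if it has one vertex in each copy. It is regular, with squared radius $q/(q+1)$. The transversal simplices form the join of $q+1$ discrete $n$-point sets, so they carry $(n-1)^{q+1}$ independent $q$-cycles.

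A $(q+1)$-simplex with a transversal facet has two vertices $a,a'$ in the same copy. In (2), give these two the weight $1/(2q+2)$ and the others the weight $1/(q+1)$. Its squared radius is then seen to be at least
$$\frac q{q+1}+\frac{|a-a'|^2}{4(q+1)^2}.$$
Until such a simplex enters, no nonzero chain of transversal simplices is a boundary. For large $j$, the diagram $D_q(B_j)$ therefore has $\gtrsim T^{(q+1)t}$ generators of persistence $\gtrsim T^{-2}$.

*Case $t_0<m$.* Take $g=d$ and $t=m$. Obtain $B_j$ by replacing each point of $\Gamma$ with the vertices of a regular $(q+1)$-simplex of edge $1/(10T)$ centered there. Each cluster creates and fills a $q$-cycle before the balls of different clusters meet. So $D_q(B_j)$ has $\gtrsim T^m$ generators of persistence $\gtrsim T^{-1}$.

In both cases $m\le t\le\kappa$. Fix $0<m'<m$ and put
$$r_j=T^{1-t/m'},\qquad X_j=r_jB_j,\qquad M=\{0\}\cup\bigcup_jX_j.$$
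The numbers $r_j$ decrease geometrically. So $M$ is compact, and all but $O(\log(2/\delta))$ of the sets $X_j$ lie in $B(0;\delta)$. Each $X_j$ satisfies (13), and
$$N(X_j,\delta)\lesssim1+\min\{T,r_j/\delta\}^t\le1+T^{t-m'}(r_j/\delta)^{m'}=1+\delta^{-m'}.$$
Hence $M\in\mathcal M_d(m,\kappa)$.

Finally, $\mathrm{Pers}_\alpha(D_q(X_j))$ is at least a constant times $T^{(q+1)t-\alpha(1+t/m')}$ in the first case, and $T^{m-\alpha m/m'}$ in the second. Since $\alpha<s_0$, the exponent is positive for $m'$ close to $m$. ∎

*Proof of Theorem 3.2.* Apply Proposition F.1 with $\alpha=p-1$, and then Proposition E.2. ∎

## References

[ACD24] C. Arnal, D. Cohen-Steiner, V. Divol. Wasserstein convergence of Čech persistence diagrams for samplings of submanifolds. arXiv:2406.14919.

[BE17] U. Bauer, H. Edelsbrunner. The Morse theory of Čech and Delaunay complexes. *Trans. Amer. Math. Soc.* 369, 2017.

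[CdSO14] F. Chazal, V. de Silva, S. Oudot. Persistence stability for geometric complexes. *Geom. Dedicata* 173, 2014.

[CEH07] D. Cohen-Steiner, H. Edelsbrunner, J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.* 37, 2007.

[CEHM10] D. Cohen-Steiner, H. Edelsbrunner, J. Harer, Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.* 10, 2010.

[DP19] V. Divol, W. Polonik. On the choice of weight functions for linear representations of persistence diagrams. *J. Appl. Comput. Topol.* 3, 2019.

[EF83] P. Erdős, Z. Füredi. The greatest angle among $n$ points in the $d$-dimensional Euclidean space. *Ann. Discrete Math.* 17, 1983.

[EKK24] H. Edelsbrunner, M. Kahle, S. Kanazawa. Maximum persistent Betti numbers of Čech complexes. arXiv:2409.05241.

[EP24] H. Edelsbrunner, J. Pach. Maximum Betti numbers of Čech complexes. *Proc. SoCG*, 2024.

[KFH16] G. Kusano, K. Fukumizu, Y. Hiraoka. Persistence weighted Gaussian kernel for topological data analysis. arXiv:1601.01741.

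[KFH18] G. Kusano, K. Fukumizu, Y. Hiraoka. Kernel method for persistence diagrams via kernel embedding and weight factor. *J. Mach. Learn. Res.* 18(189), 2018.

[KLS06] G. Kozma, Z. Lotker, G. Stupp. The minimal spanning tree and the upper box dimension. *Proc. Amer. Math. Soc.* 134, 2006.

[Sc21] B. Schweinhart. Persistent homology and the upper box dimension. *Discrete Comput. Geom.* 65, 2021. Numbering as in arXiv:1802.00533.

[Sh14] D. Sheehy. The persistent homology of distance functions under random projection. *Proc. SoCG*, 2014.
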